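\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\nul}{\boldsymbol{0}}

\begin{document}
\title{Unequal-Data-Demand PIR Codes beyond the Griesmer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Unequal-Data-Demand (UDD) PIR code stores $k$ data symbols so that the $j$-th symbol has $t_j$ disjoint recovery sets, where $t_1\geq\cdots\geq t_k\geq1$. Hollmann, Pu\v{s}kin, and Riet proved that a linear code of this kind over $\F_q$ has length at least $\sum_j\lceil t_j/q^{j-1}\rceil$. We prove the bound $\sum_j\max\{1,t_j/2^{j-1}\}$, which for $q\geq3$ dominates theirs term by term. For $q\geq3$ and $t_k\geq(k+1)2^k$, we show that the minimum length is exactly $\lceil\sum_jt_j/2^{j-1}\rceil$, even if nonlinear codes are allowed. For binary linear codes, we show that the largest gap between the minimum length and the Griesmer bound in dimension $k$ has order $2^k(\log k)/k$. Finally, for fixed $q$ we determine the minimum length of a linear UDD PIR code up to a factor $1+o(1)$ whenever $(\log t_1)/\sqrt{k}\to\infty$.
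\end{abstract}

\section{Introduction}
In a $t$-PIR code, each of $k$ data symbols can be read from $t$ disjoint sets of encoded symbols. Fazeli, Vardy, and Yaakobi \cite{FVY15} introduced these codes to lower the storage cost of Private Information Retrieval (PIR) schemes \cite{CGKS95}. Hollmann, Pu\v{s}kin, and Riet \cite{HPR24} let the number of recovery sets depend on the symbol. In their Unequal-Data-Demand (UDD) codes, the $j$-th symbol has $t_j$ disjoint recovery sets, for a given vector $T=(t_1,\ldots,t_k)$ with $t_1\geq\cdots\geq t_k$. Write $P_q(T)$ for the minimum length of a linear such code over $\F_q$, and $P_q(k,t)$ if all demands are equal to $t$. The main theorem of \cite{HPR24} is the Griesmer bound
\begin{equation}\label{Egries}
P_q(T)\geq g_q(T):=\sum_{j=1}^k\left\lceil\frac{t_j}{q^{j-1}}\right\rceil .
\end{equation}
They also derive it from an Integer Linear Programming (ILP) problem that has one constraint for every hyperplane.

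For binary linear error-correcting codes of a fixed dimension, the Griesmer bound is attained once the distance is large enough \cite{BM73}. Much less is known for PIR codes. We have $P_2(k,t)\geq(2-2^{1-k})t$, with equality precisely when $2^{k-1}$ divides $t$ \cite{FVY15}. Kurz and Yaakobi \cite{KY21} determined $P_2(k,t)$ for $k\leq5$, and proved that $P_2(k,2^{k-2})\geq2^{k-1}+1$ for $k\geq4$, which is one more than \eqref{Egries}. For nonbinary fields, a counting argument of Blackburn and Etzion \cite[Theorem 3]{BE16} gives $P_q(k,t)\geq2kt/(k+1)$, and K\i l\i\c{c}, Ravagnani, and Salizzoni \cite{KRS25} study the more demanding functional PIR codes. For small $t\geq3$ there is the square-root bound on the redundancy of Rao and Vardy \cite{RV16}. Our results matter mainly for large demands and do not supersede that bound.

In this paper we improve \eqref{Egries} over every field, and we give constructions that match the new bounds. The central quantity is
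\[
\ell(T):=\sum_{j=1}^k\frac{t_j}{2^{j-1}},
\]
in which the field size does not occur. We show that $P_q(T)\geq\sum_j\max\{1,t_j/2^{j-1}\}$, which implies \eqref{Egries} for all $q\geq3$. Our main result for nonbinary fields is that
\[
P_q(T)=\lceil\ell(T)\rceil\qquad\text{if $q\geq3$ and $t_k\geq(k+1)2^k$.}
\]
The binary field behaves differently. If $\rho>0$ is the distance from $t$ to the nearest multiple of $2^{k-1}$, then $P_2(k,t)-(2-2^{1-k})t$ has order
\[
\frac{\rho}{k}\log\frac{k2^k}{\rho},
\]
apart from an additive term $O(8^{\sqrt k})$ in the upper bound. In particular, for $t=2^{k-2}$ the gap of at least $1$ found in \cite{KY21} in fact has order $2^k(\log k)/k$, and no demand vector has a gap of larger order. Finally, for fixed $q$ we find an asymptotic formula for $P_q(T)$ that holds for all $T$ with $(\log t_1)/\sqrt k\to\infty$. For equal demands $t=2^{\alpha k}$ with $0<\alpha\leq1$, it gives $P_q(k,t)\sim6t/(2+\alpha)$, whereas $g_q(T)\sim qt/(q-1)$.

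Several tools come from elsewhere. Counting recovery sets by their size is a standard device, see \cite{BE16}, \cite{KRS25}, \cite{KY21}. Section~\ref{Ssmall} adapts known arguments for locally decodable codes. The binary results rest on Talagrand's form \cite{Tal94} of the theorem of Kahn, Kalai, and Linial \cite{KKL88}, and on the tribes function of Ben-Or and Linial \cite{BL85}.

The paper is organized as follows. Section~\ref{Sudd} contains the definitions. We prove the field-independent bound in Section~\ref{Sbound} and construct nonbinary codes that meet it in Section~\ref{Sexact}. Section~\ref{Ssmall} provides two lemmas on small recovery sets. Binary codes are treated in Section~\ref{Sbin}, and the asymptotic formula is proved in Section~\ref{Sasy}. We end with open problems in Section~\ref{Sopen} and conclusions in Section~\ref{Scon}.

We write $[n]=\{1,\ldots,n\}$, and $\e_j$ is the $j$-th unit vector. All logarithms have base $2$. For $S\subseteq[k]$, the \emph{cube} $Q_S\subseteq\F_q^k$ consists of the vectors with entries in $\{0,1\}$ that vanish outside $S$. We put $Q=Q_{[k]}$.

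\section{UDD PIR codes}\label{Sudd}
The following definition is taken from \cite{HPR24}, except that we allow any alphabet.

\begin{definition}
Let $\Sigma$ be an alphabet of size $q\geq2$, and let $\epsilon:\Sigma^k\to\Sigma^n$ be an encoder. A set $I\subseteq[n]$ is a \emph{recovery set} for the $j$-th data symbol if the restriction of $\epsilon(\va)$ to $I$ determines $a_j$. We call $\epsilon$ a \emph{$T$-PIR code} of length $n$ if, for every $j$, the $j$-th data symbol has $t_j$ pairwise disjoint recovery sets. The code is \emph{linear} if $\Sigma=\F_q$ and $\epsilon(\va)=\va^\top\G$ for a $k\times n$ matrix $\G$.
\end{definition}

Unless stated otherwise, $t_1\geq\cdots\geq t_k\geq1$. For a linear code, $I$ is a recovery set for the $j$-th symbol if and only if the columns in $I$ have $\e_j$ in their span \cite{LS14}. We identify a matrix of any rank with the multiset of its columns, and we say that it \emph{serves $\e_j$ $t$ times} if it has $t$ disjoint sets of columns of this kind. These numbers add up under concatenation.

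\begin{example}\label{Xcube}
Let $i\in[k]$. The $2^i-1$ nonzero vectors of $Q_{[i]}$ serve each $\e_j$ with $j\leq i$ exactly $2^{i-1}$ times, by means of $\{\e_j\}$ and the pairs $\{\x,\x+\e_j\}$ with $\x\neq\nul$ and $x_j=0$. This remains true if a coordinate is multiplied by a nonzero scalar.
\end{example}

We need two simple observations. With $t_{k+1}=0$, summation by parts gives
\begin{equation}\label{Eabel}
\ell(T)=\sum_{i=1}^k(t_i-t_{i+1})(2-2^{1-i}).
\end{equation}
Next, suppose that $N$ columns contain $t$ disjoint recovery sets, of which $u$ have size one and $p$ have size two. Then $u+2p+3(t-u-p)\leq N$, that is,
\begin{equation}\label{Ecount}
3t\leq N+2u+p.
\end{equation}

\section{A Griesmer-type bound for every alphabet}\label{Sbound}
Let $\epsilon$ be a $T$-PIR code, and call one letter of the alphabet $0$. For $j\in[k+1]$, let $D_j$ be the set of data vectors with $a_1=\cdots=a_{j-1}=0$. Let $A_j$ be the set of positions in which $\epsilon$ is not constant on $D_j$, and put $N_j=|A_j|$. Thus $A_1\supseteq\cdots\supseteq A_{k+1}=\emptyset$. For a linear code, $N_j$ is the number of nonzero columns left after deleting the first $j-1$ rows of $\G$.

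\begin{lemma}\label{Lhalf}
For $0\leq r\leq k$, the length of a $T$-PIR code satisfies
\[
n\geq\sum_{j=1}^r\frac{t_j}{2^{j-1}}+\frac{N_{r+1}}{2^r}.
\]
\end{lemma}
\begin{proof}
Let $I$ be a recovery set for the $j$-th symbol. Since $a_j$ is not constant on $D_j$, the set $I$ meets $A_j$. Suppose that $I\cap A_j=\{i\}$. Then the symbol in position $i$ determines $a_j$ on $D_j$. So the $q$ sets $\{\epsilon(\va)_i\mid\va\in D_j,\ a_j=\beta\}$, for $\beta\in\Sigma$, are disjoint nonempty subsets of $\Sigma$, and each has one element. Taking $\beta=0$ shows that $i\notin A_{j+1}$.

Hence every recovery set contains a position of $A_j\setminus A_{j+1}$ or two positions of $A_{j+1}$. It follows that $t_j\leq N_j-N_{j+1}+N_{j+1}/2$, so $N_j\geq t_j+N_{j+1}/2$. Now iterate, starting from $n\geq N_1$.
\end{proof}

\begin{theorem}\label{Tbound}
Every $T$-PIR code, linear or not, has length at least $\ell(T)$. Moreover, for every prime power $q$,
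\begin{equation}\label{Enew}
P_q(T)\geq\sum_{j=1}^k\max\left\{1,\frac{t_j}{2^{j-1}}\right\}.
\end{equation}
If $q\geq3$, then each term in \eqref{Enew} is at least the corresponding term in \eqref{Egries}.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{Lhalf} with $r=k$. For the second, let $\G$ generate a $T$-PIR code of length $n$, and let $r$ be the largest index with $t_r\geq2^{r-1}$. Since $\G$ has rank $k$, some $k-r$ of its columns form a basis together with $\e_1,\ldots,\e_r$. Apply the linear map onto $\F_q^r$ that fixes $\e_1,\ldots,\e_r$ and sends these columns to $\nul$, and then delete them. The result is a $(t_1,\ldots,t_r)$-PIR code of length $n-(k-r)$. By the first claim, $n\geq k-r+\sum_{j\leq r}t_j/2^{j-1}$, which is \eqref{Enew}.

It remains to show that $\lceil t/3^{j-1}\rceil\leq\max\{1,t/2^{j-1}\}$ for positive integers $t$. This is clear if $j=1$ or $t\leq3^{j-1}$. Otherwise the left-hand side is at most $(t+2)/3\leq t/2$ if $j=2$, and at most $2t/3^{j-1}\leq t/2^{j-1}$ if $j\geq3$.
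\end{proof}

For binary linear codes, the bound $n\geq\ell(T)$ is \cite[Proposition 7.3]{HPR24}, and for equal demands it goes back to \cite{FVY15}. For $q\geq3$ it cannot be deduced from the ILP of \cite{HPR24}. Indeed, if all demands equal a multiple of $q^{k-1}$, then repeated simplex codes show that the ILP has optimum $g_q(T)$.

\section{The minimum length over nonbinary fields}\label{Sexact}
In this section $q\geq3$, and we fix $\gamma\in\F_q\setminus\{0,1\}$. Let $Q^{(i)}$ be obtained from $Q$ by multiplying the $i$-th coordinate by $\gamma$. The construction rests on the following \emph{exchange}. Given a recovery set $\{\x,\x+\gamma\e_j\}$ for $\e_j$ and two unused copies of $\x+\e_j$, we can form the two recovery sets
\[
\{\x,\ \x+\e_j\}\qquad\text{and}\qquad\{\x+\gamma\e_j,\ \x+\e_j\}.
\]
So two equal columns yield one extra recovery set.

\begin{example}
Let $q=k=3$. The nonzero vectors of $Q^{(1)}$, $Q^{(2)}$, and $Q^{(3)}$ serve every $\e_j$ twelve times. After adding two copies of $(1,1,1)^\top$, one exchange gives a thirteenth recovery set. So we have a $13$-PIR code of length $23$, which is optimal since $\ell(T)=91/4$. Here $g_3(T)=20$ and $g_2(T)=24$. In particular, the terms of \eqref{Enew} cannot be rounded up separately.
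\end{example}

\begin{theorem}\label{Texact}
If $q\geq3$ and $t_k\geq(k+1)2^k$, then
\[
P_q(T)=\left\lceil\sum_{j=1}^k\frac{t_j}{2^{j-1}}\right\rceil,
\]
and no nonlinear $T$-PIR code is shorter.
\end{theorem}
\begin{proof}
By Theorem~\ref{Tbound}, we only have to construct a linear code of this length. Put $\rho=2^{k-1}(\lceil\ell(T)\rceil-\ell(T))$, an integer with $0\leq\rho<2^{k-1}$. Put $t_j'=t_j-\rho$ and
\[
\lambda_j=\sum_{i=j}^k\frac{t_i'}{2^{i-j}},\qquad w_j=\lambda_j-\lambda_{j+1},\qquad\sigma_j=\frac{w_j}{2^{j-1}}\qquad(j\in[k]),
\]
with $\lambda_{k+1}=0$. Then $\lambda_1=\lceil\ell(T)\rceil-2\rho$ is an integer. From $\lambda_{j+1}=2(\lambda_j-t_j')$ we see that $w_1$ is an integer and that $w_2,\ldots,w_k$ are even integers. We also get $2w_j-w_{j+1}=2(t_j'-t_{j+1}')\geq0$ for $j<k$, so
\[
w_1=\sigma_1\geq\cdots\geq\sigma_k=t_k'/2^{k-1}>2k+1.
\]
Hence the numbers $\theta_j=(w_1-\sigma_j)/2$ are nondecreasing, and every $2^{j-1}\theta_j$ is an integer.

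First we choose multiplicities. Let $X_j$ be the set of vectors in $Q$ whose last nonzero entry is in position $j$. For $\x\in X_j$, regard the entries as integers and define
\[
v(\x)=\sum_{i<j}(1-x_i)2^{-i},\qquad F(\x)=w_1-2\lfloor\theta_j+v(\x)\rfloor.
\]
On $X_j$, the function $v$ takes each value $i/2^{j-1}$ with $0\leq i<2^{j-1}$ once. Hermite's identity $\sum_{i=0}^{N-1}\lfloor\theta+i/N\rfloor=\lfloor N\theta\rfloor$ therefore gives
\begin{equation}\label{Elayer}
\sum_{\x\in X_j}F(\x)=2^{j-1}w_1-2^j\theta_j=w_j.
\end{equation}
Also $F(\x)>\sigma_j-2>2k-1$, so $F(\x)\geq2k$. Now let $\x\in X_i$ with $x_j=0$. If $i<j$, then $\x+\e_j\in X_j$, $\theta_j\geq\theta_i$, and $v(\x+\e_j)\geq v(\x)$. If $i>j$, then $\x+\e_j\in X_i$ and $v(\x+\e_j)=v(\x)-2^{-j}$. So
\begin{equation}\label{Emono}
F(\x+\e_j)\leq F(\x)\ \text{ if }i<j,\qquad F(\x+\e_j)-F(\x)\in\{0,2\}\ \text{ if }i>j.
\end{equation}

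Let $U$ consist of $\rho$ vectors of $Q$ of largest Hamming weight. If $\x\in U$ and $x_j=0$, then $\x+\e_j\in U$. Since $|U|<2^{k-1}$, it follows that $U$ contains neither $\nul$ nor a unit vector. The columns of our matrix are
\begin{itemize}
\item[(a)] $F(\x)-2k$ copies of every $\x\in Q\setminus\{\nul\}$;
\item[(b)] two copies of $Q^{(i)}\setminus\{\nul\}$ for every $i\in[k]$;
\item[(c)] two copies of every $\x\in U$.
\end{itemize}
By \eqref{Elayer}, the length is $\lambda_1+2\rho=\lceil\ell(T)\rceil$.

Fix $j$. The columns in (a) and (b) give $F(\e_j)$ recovery sets of size one for $\e_j$. Next, let $\x\in X_i$ with $x_j=0$. The images of $\{\x,\x+\e_j\}$ in the cubes of (b) are $2k$ recovery sets, two of which equal $\{\x,\x+\gamma\e_j\}$. Together with the pairs $\{\x,\x+\e_j\}$ in (a), we obtain $\min\{F(\x),F(\x+\e_j)\}$ recovery sets. By \eqref{Emono}, this number is $F(\x+\e_j)$ if $i<j$. If $i>j$, then at most one exchange raises it to $(F(\x)+F(\x+\e_j))/2$. Different vectors $\x$ use different columns, so by \eqref{Elayer} the total so far is
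\[
w_j+\frac12\sum_{i>j}w_i=\lambda_j-\frac{\lambda_{j+1}}2=t_j-\rho.
\]
Finally we use (c). If both $\x$ and $\x+\e_j$ lie in $U$, then their copies form two more recovery sets. If only $\x+\e_j$ lies in $U$, then an exchange with the second pair $\{\x,\x+\gamma\e_j\}$ gives one more. This adds $|U|=\rho$ recovery sets, for a total of $t_j$.
\end{proof}

The threshold in Theorem~\ref{Texact} is optimal up to a factor $O(k)$. Indeed, if $k\geq3$ and all demands equal $t\leq2^{k-3}$, then the last two terms of \eqref{Enew} show that $P_q(T)\geq\ell(T)+5/4$.

\section{Recovery sets of size two and three}\label{Ssmall}
A short code cannot have many recovery sets of size two for all symbols. The next lemma is obtained from the entropy argument for two-query locally decodable codes that appears in \cite{GKST06}, where it is credited to Samorodnitsky.

\begin{lemma}\label{Lpairs}
Suppose that a matrix over $\F_q$ has $N\geq1$ nonzero columns and serves $\e_j$ $t_j$ times for every $j\in S$. Then
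\[
6\sum_{j\in S}t_j\leq N\bigl(2|S|+4+\log(qN)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\g_1,\ldots,\g_N$ be the nonzero columns. For $j\in S$, choose $t_j$ disjoint minimal recovery sets, and let $u_j$ and $p_j$ be the numbers of those of size one and two. Clearly $\sum_ju_j\leq N$. So by \eqref{Ecount} it suffices to prove that $\sum_j2p_j\leq N\log(qN)$.

Take $(i,\lambda)$ uniformly at random from $\Omega=[N]\times(\F_q\setminus\{0\})$, and put $X=\lambda\g_i$. For a minimal recovery set $\{i,i'\}$ for $\e_j$ we have $\g_{i'}=\beta\g_i+\delta\e_j$ with $\beta,\delta\neq0$. Match $(i,\lambda\beta)$ with $(i',\lambda)$ for every $\lambda\neq0$. The two values of $X$ on a matched pair differ exactly in coordinate $j$. Doing this for all $p_j$ sets, we partition $\Omega$ into pairs and single points, where the pairs have total probability $2p_j/N$. Let $Z$ be the part containing the random point. The coordinates of $X$ other than $X_j$ are functions of $Z$, so the Shannon entropy satisfies
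\[
H(X_j\mid X_1,\ldots,X_{j-1})\geq H(X_j\mid Z)=2p_j/N.
\]
By the chain rule, $\sum_j2p_j/N\leq H(X)\leq\log(qN)$.
\end{proof}

Recovery sets of size three are much cheaper. We combine a cube with the classical method of interpolating a quadratic polynomial along a line \cite{BF90}, \cite{CGKS95}. Let $m$ be the least integer with $\binom m2\geq k$, so that $m\leq\sqrt{2k}+2$.

\begin{lemma}\label{Lblock}
Let $d\geq2$ be an integer, and let $S\subseteq[k]$ with $|S|\leq d$. There is a matrix $B_S$ over $\F_q$ with $k$ rows and $M=3\cdot2^dq^{2m}$ columns that serves every $\e_j$ at least $M/3$ times, and every $\e_j$ with $j\in S$ at least $M/2$ times.
\end{lemma}
\begin{proof}
Choose distinct two-element sets $E_1,\ldots,E_k\subseteq[m]$. For $\z\in\F_{q^2}^m$, put $f_i(\z)=\prod_{l\in E_i}z_l$, and let $\vb_j$ be the characteristic vector of $E_j$. Then $f_i(\vb_j)$ is $1$ if $i=j$ and $0$ otherwise. Choose distinct nonzero $s_1,s_2,s_3\in\F_{q^2}$. By Lagrange interpolation, there are $c_1,c_2,c_3\in\F_{q^2}$ with $\sum_\nu c_\nu f(s_\nu)=f(0)$ for all univariate polynomials $f$ of degree at most two. Let $\pi:\F_{q^2}\to\F_q$ be $\F_q$-linear with $\pi(1)=1$, and let $\y_\nu(\z)\in\F_q^k$ have entries $\pi(c_\nu f_i(\z))$, $i\in[k]$. Then
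\begin{equation}\label{Eline}
\sum_{\nu=1}^3\y_\nu(\vb_j+s_\nu\z)=\e_j\qquad\text{for all $j$ and $\z$.}
\end{equation}

We also need a set $W$ of size $2^d$ and maps $\uu_1,\uu_2,\uu_3:W\to\F_q^k$ with sum zero, such that each $\uu_\nu$ maps $W$ onto a nonzero scalar multiple of $Q_S$ with fibres of equal size. Write $(\gamma_1,\gamma_2,\gamma_3)=(1,-\gamma,\gamma-1)$. If $q\geq3$, take $\gamma\in\F_q\setminus\{0,1\}$, any map $\phi:W\to Q_S$ with fibres of equal size, and $\uu_\nu(w)=\gamma_\nu\phi(w)$. If $q=2$, take $W=\F_{2^d}$, $\gamma\in W\setminus\{0,1\}$, an $\F_2$-linear surjection $\phi:W\to Q_S$, and $\uu_\nu(w)=\phi(\gamma_\nu w)$.

The matrix $B_S$ has the column $\y_\nu(\z)+\uu_\nu(w)$ in position $(\nu,\z,w)\in[3]\times\F_{q^2}^m\times W$. For fixed $j$, the triples $\{(\nu,\vb_j+s_\nu\z,w)\mid\nu\in[3]\}$ partition the positions, and by \eqref{Eline} each has column sum $\e_j$. If $j\in S$, then for fixed $(\nu,\z)$ the $2^d$ columns split into pairs whose difference is a nonzero multiple of $\e_j$.
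\end{proof}

\section{A sharper bound for binary codes}\label{Sbin}
For positive integers $r$ and $t$, let $\rho$ be the distance from $t$ to the nearest multiple of $2^{r-1}$, and define
\[
\Phi_r(t)=\frac\rho r\log\frac{r2^r}{\rho},
\]
with $\Phi_r(t)=0$ if $\rho=0$. The goal of this section is the following result.

\begin{theorem}\label{Tbin}
There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] If $t_1=\cdots=t_r=t$, then $P_2(T)\geq\ell(T)+c\,\Phi_r(t)$.
\item[(ii)] For all $k$ and $t$, we have $P_2(k,t)\leq(2-2^{1-k})t+C\bigl(\Phi_k(t)+8^{\sqrt k}\bigr)$.
\end{itemize}
\end{theorem}

Since $\ell(T)\leq g_2(T)<\ell(T)+k$, part (i) improves on \eqref{Egries} as soon as $c\,\Phi_r(t)\geq k$. The idea is that in a short binary code, the multiplicity of a column can hardly change when $\e_j$ is added to it. For $f:\F_2^r\to\Z$, put
\[
\partial_jf=\sum_{\x:\,x_j=0}|f(\x)-f(\x+\e_j)|.
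\]
For a set $A$, we write $\partial_jA$ for this quantity applied to its characteristic function. We use Talagrand's inequality \cite[Theorem 1.5]{Tal94} for characteristic functions. It states that there is an absolute constant $K\geq1$ such that every $A\subseteq\F_2^r$ of density $\mu=|A|/2^r$ satisfies
\begin{equation}\label{Etal}
\mu(1-\mu)\leq K\sum_{j=1}^r\frac{I_j}{\log(2/I_j)},\qquad\text{where }I_j=\frac{\partial_jA}{2^{r-1}},
\end{equation}
and terms with $I_j=0$ are read as $0$.

\begin{lemma}\label{Linf}
If $f:\F_2^r\to\Z$ and $\sum_{\x}f(\x)=2t$, then $\max_j\partial_jf\geq\Phi_r(t)/(4K)$.
\end{lemma}
\begin{proof}
We may assume that $\rho>0$. Put $I=\max_j\partial_jf/2^{r-1}$ and $y=\rho/(r2^r)<1$. We have to show that $I\geq y\log(1/y)/(2K)$. If $I\geq\sqrt y$, this follows from $\log(y^{-1/2})\leq y^{-1/2}$. So assume that $I<\sqrt y$.

For $l\geq1$, let $A_l=\{\x\mid f(\x)\geq l+\min f\}$, and let $\mu_l$ be its density. Then $\partial_jf=\sum_l\partial_jA_l$. In particular, for every $A_l$ all denominators in \eqref{Etal} are at least $\frac12\log(1/y)$. The mean of $f$ is $t/2^{r-1}=\min f+\sum_l\mu_l$, and its distance to $\Z$ is $2ry$. Hence
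\[
2ry\leq\sum_l\min\{\mu_l,1-\mu_l\}\leq2\sum_l\mu_l(1-\mu_l)\leq\frac{4KrI}{\log(1/y)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tbin}(i)]
We may assume that $r\geq2$, since $\Phi_1(t)=0$. Let $\G$ generate a binary $T$-PIR code of minimum length $n=\ell(T)+\Delta$, so that $\G$ has no zero column. For $\x\neq\nul$, let $F(\x)$ be the number of columns equal to $\x$, and put $F(\nul)=2t-n$, which may be negative. Then $\sum_{\x}F(\x)=2t$. Fix $j\leq r$, and write
\[
\delta=F(\e_j)-F(\nul)=n+F(\e_j)-2t,\qquad R=\partial_jF-|\delta|\geq0.
\]

Deleting row $j$ and all columns equal to $\e_j$ leaves a $(t_2,\ldots,t_k)$-PIR code. By Theorem~\ref{Tbound}, we get $n-F(\e_j)\geq2(\ell(T)-t)$, that is, $\delta\leq2\Delta$.

Now take $t$ disjoint minimal recovery sets for $\e_j$. At most $F(\e_j)$ of them have size one. Those of size two have the form $\{\x,\x+\e_j\}$ with $\x\neq\nul$ and $x_j=0$, so their number is at most
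\[
\sum_{\x\neq\nul,\ x_j=0}\min\{F(\x),F(\x+\e_j)\}=\frac{n-F(\e_j)-R}2.
\]
By \eqref{Ecount}, we have $3t\leq\frac32(n+F(\e_j))-\frac12R$, that is, $R\leq3\delta$. So $\delta\geq0$ and
\[
\partial_jF=R+\delta\leq4\delta\leq8\Delta\qquad(j\leq r).
\]
Define $f$ on $\F_2^r$ by summing $F$ over the last $k-r$ coordinates. Then $f$ has sum $2t$, and $\partial_jf\leq\partial_jF\leq8\Delta$ for all $j\leq r$. Lemma~\ref{Linf} gives $\Delta\geq\Phi_r(t)/(32K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tbin}(ii)]
Adding a copy of $Q\setminus\{\nul\}$ increases $t$ by $2^{k-1}$ and the length by $(2-2^{1-k})2^{k-1}$. So it suffices to treat $t=\rho$ and $t=2^{k-1}-\rho$, where $1\leq\rho\leq2^{k-2}$. For these values $t/2^{k-1}<1$, so it is enough to bound $P_2(k,t)-2t$. Put
\[
\mu=\frac{\rho}{2^{k-1}}\leq\frac12,\qquad\Lambda=\log\frac{2k}\mu\geq2,\qquad\Phi=\Phi_k(t)=\frac{\rho\Lambda}k.
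\]

First suppose that $\Lambda>k/48$, so that $\rho<48\Phi$. For $t=2^{k-1}-\rho$, use $Q\setminus\{\nul\}$, which has length less than $2t+2\rho$. For $t=\rho$, use $\lceil3\rho/M\rceil$ copies of the matrix $B_\emptyset$ from Lemma~\ref{Lblock} with $d=2$. The length is at most $2t+\rho+M$, and $M=12\cdot4^m\leq192\cdot8^{\sqrt k}$.

Now suppose that $\Lambda\leq k/48$. Here we use tribes \cite{BL85}. Let $w$ be the integer with
\[
12\mu\Lambda/k\leq2^{-w}<24\mu\Lambda/k,
\]
and put $D=2^{k-w}$. Then $1\leq w\leq\Lambda$, $D<\rho$, and $D<48\Phi$. Choose $b=\lfloor k/w\rfloor\geq k/(2\Lambda)$ disjoint blocks of $w$ coordinates each. For $0\leq i\leq b$, let $A_i$ be the set of vectors in $\F_2^k$ that are all-one on at least one of the first $i$ blocks. Exactly $D$ vectors are all-one on a given block. So $|A_i|-|A_{i-1}|\leq D$, and $\partial_jA_i\leq D$ for all $j$. Since $b2^{-w}\geq6\mu$, we have
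\[
\frac{|A_b|}{2^k}=1-(1-2^{-w})^b\geq1-\frac1{1+6\mu}\geq\frac{3\mu}2,
\]
so $|A_b|\geq3\rho>2\rho+D$. As $A_0=\emptyset$, there are indices $i$ and $i'$ with
\[
2\rho+D\leq|A_i|\leq2\rho+2D,\qquad2\rho-2D\leq|A_{i'}|\leq2\rho-D.
\]
Let $A=A_i$ if $t=\rho$, and $A=\F_2^k\setminus A_{i'}$ otherwise. In both cases $2t+D\leq|A|\leq2t+2D$, and $A$ contains $(|A|-\partial_jA)/2\geq t$ disjoint pairs $\{\x,\x+\e_j\}$ for every $j$. So $A$ is a $t$-PIR code of length at most $2t+96\Phi$.
\end{proof}

\begin{corollary}\label{Cgap}
As $k\to\infty$, the maximum of $P_2(T)-g_2(T)$ over all demand vectors $T$ of length $k$ is $\Theta(2^k(\log k)/k)$. This order is reached whenever all demands are equal to the same odd multiple of $2^{k-2}$.
\end{corollary}
\begin{proof}
The function $\rho\log(k2^k/\rho)$ increases for $0<\rho\leq2^{k-2}$. So $\Phi_k(t)\leq2^{k-2}\log(4k)/k$, with equality for the odd multiples of $2^{k-2}$. The lower bound now follows from Theorem~\ref{Tbin}(i) and $g_2(T)<\ell(T)+k$. For the upper bound, concatenate over all $i\in[k]$ with $t_i>t_{i+1}$ an optimal $(t_i-t_{i+1})$-PIR code on the first $i$ symbols. By \eqref{Eabel} and Theorem~\ref{Tbin}(ii), the length exceeds $\ell(T)$ by at most
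\[
C\sum_{i=1}^k\left(\frac{2^{i-2}\log(4i)}i+8^{\sqrt i}\right)=O\left(\frac{2^k\log k}k\right).\qedhere
\]
\end{proof}

For large equal demands, the optimum of the binary ILP of \cite{HPR24} is $g_2(T)$ by \cite{BM73}. So the gap between $P_2(T)$ and that optimum reaches the same order.

\section{The asymptotic minimum length}\label{Sasy}
When many demands are comparable to $t_1$ and $t_1$ is much smaller than $2^k$, Lemma~\ref{Lpairs} forces many recovery sets to have size at least three. Asymptotically, the effect is that all demands below a certain level are raised to that level. Define
\[
\tau=\max_{1\leq s\leq k}\frac{3(t_1+\cdots+t_s)}{2s+\log t_1},\qquad\ell^*(T)=\sum_{j=1}^k\frac{\max\{t_j,\tau\}}{2^{j-1}}.
\]

\begin{theorem}\label{Tasy}
Fix a prime power $q$. If $(\log t_1)/\sqrt k\to\infty$, then
\[
P_q(T)=(1+o(1))\,\ell^*(T),
\]
uniformly in $k$ and $T$.
\end{theorem}
\begin{proof}
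Put $L=\log t_1$ and $\omega=L/\sqrt k$, so that $L\geq\omega\to\infty$. Note that $\tau\leq3t_1/2$ and $\tau\leq3kt_1/L$. In particular $t_1\leq\ell^*(T)\leq3t_1$, so it suffices to show that $P_q(T)=\ell^*(T)+o(t_1)$.

For the lower bound, consider a linear $T$-PIR code of length $n$. We may assume that $n\leq3t_1$. Let $r$ be the number of indices $j$ with $t_j>\tau$. If $r=k$, then Theorem~\ref{Tbound} gives $n\geq\ell^*(T)$, so assume that $r<k$. Let $s$ attain the maximum in the definition of $\tau$. Delete the first $r$ rows of the generator matrix, and apply Lemma~\ref{Lpairs} to the symbols $j$ with $r<j\leq s$. With $\kappa=4+\log(3q)$, we obtain
\[
N_{r+1}\geq\frac{6(t_1+\cdots+t_s-rt_1)}{2s+L+\kappa}\geq2\tau\left(1-\frac\kappa L\right)-\frac{6rt_1}L.
\]
Since $r2^{-r}\leq1/2$, Lemma~\ref{Lhalf} gives
\[
n\geq\sum_{j=1}^r\frac{t_j}{2^{j-1}}+\frac{2\tau}{2^r}-\frac{3(\kappa+1)t_1}L\geq\ell^*(T)-o(t_1).
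\]

For the upper bound, put $d=\lfloor L-\sqrt{\omega k}\rfloor=(1-o(1))L$, so that eventually $d\geq2$. Put $\tau'=\lceil\tau L/d\rceil=\tau+o(t_1)$. For every $s$ we have $3(t_1+\cdots+t_s)\leq\tau(2s+L)\leq\tau'(2s+d)$. As the demands are nonincreasing, this gives
\begin{equation}\label{Ebudget}
\sum_{j=1}^k\max\{0,3t_j/\tau'-2\}\leq d.
\end{equation}
Let $p_j$ be the minimum of $1$ and the $j$-th term in \eqref{Ebudget}. The vertices of the polytope $\{p\in[0,1]^k\mid\sum_jp_j\leq d\}$ are the characteristic vectors of the sets $S$ with $|S|\leq d$. By Carath\'eodory's theorem, $(p_1,\ldots,p_k)$ is a convex combination of at most $k+1$ of them, say with coefficients $\beta_S$. Take $\lceil2\tau'\beta_S/M\rceil$ copies of each matrix $B_S$ from Lemma~\ref{Lblock}. Together they have at most $2\tau'+(k+1)M$ columns, and they serve $\e_j$ at least
\[
2\tau'\left(\frac13+\frac{p_j}6\right)\geq\min\{t_j,\tau'\}
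\]
times. By \eqref{Ebudget}, the remaining demands $t_j^+=\max\{0,t_j-\tau'\}$ vanish for $j>d$. We serve them by $\lceil(t_i^+-t_{i+1}^+)/2^{i-1}\rceil$ copies of $Q_{[i]}\setminus\{\nul\}$ for each $i\in[k]$, where $t_{k+1}^+=0$. By \eqref{Eabel}, this takes at most $\sum_jt_j^+/2^{j-1}+2^{d+1}$ columns. Altogether,
\[
P_q(T)\leq\sum_{j=1}^k\frac{\max\{t_j,\tau'\}}{2^{j-1}}+2^{1-k}\tau'+(k+1)M+2^{d+1}.
\]
The sum is $\ell^*(T)+o(t_1)$. Since $2^{1-k}\tau\leq3t_1/L$, the next term is $o(t_1)$. Finally, as $q$ is fixed, $(k+1)M+2^{d+1}\leq t_12^{O(\sqrt k)-\sqrt{\omega k}}=o(t_1)$.
\end{proof}

For equal demands we have $\tau=3kt/(2k+\log t)$, which gives the following.

\begin{corollary}
Fix a prime power $q$. If $k\to\infty$, $(\log t)/\sqrt k\to\infty$, and $(\log t)/k\to\alpha\geq0$, then
\[
\frac{P_q(k,t)}t\longrightarrow\frac6{2+\min\{\alpha,1\}}.
\]
\end{corollary}

In the same range $g_q(T)/t$ tends to $q/(q-1)$. So for $\alpha<1$ the Griesmer bound is improved by a constant factor over every field, including $\F_2$.

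\section{Open problems}\label{Sopen}
1. For $q\geq3$, the least threshold on $t_k$ for which Theorem~\ref{Texact} holds lies between $2^{k-3}$ and $(k+1)2^k$. What is its order?

2. Theorem~\ref{Tbin}(i) is proved for linear codes only. Can nonlinear binary codes come substantially closer to $\ell(T)$?

3. The condition on $t_1$ in Theorem~\ref{Tasy} and the term $8^{\sqrt k}$ in Theorem~\ref{Tbin}(ii) both come from Lemma~\ref{Lblock}. Much shorter three-query locally decodable codes exist \cite{Efr12}, but our argument needs recovery triples that cover almost all positions. How far can the range of Theorem~\ref{Tasy} be extended?

\section{Conclusions}\label{Scon}
The Griesmer bound uses only the distance properties of a UDD PIR code. By also taking the sizes of the recovery sets into account, we have obtained a bound in which the field size is replaced by $2$. For $q\geq3$ and $t_k\geq(k+1)2^k$, this bound, rounded up, is the exact minimum length. For binary linear codes there is a further obstruction, and the largest gap to the Griesmer bound has order $2^k(\log k)/k$. For every fixed field, the minimum length of a linear code is asymptotic to $\ell^*(T)$ when $\log t_1$ grows faster than $\sqrt k$.

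\end{document}
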